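\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\nb}{\bar{n}}
\newcommand{\nh}{\hat{n}}
\newcommand{\xih}{\hat{\xi}}
\newcommand{\hci}{\hat{c}_i}
\newcommand{\rhat}{\hat{r}_i}
\newcommand{\sigr}{\hat{\sigma}_i}
\newcommand{\stol}{\sigma_{\mathrm{tol}}}
\newcommand{\veps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\T}{^{\intercal}}
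\newcommand{\tqed}{\hfill$\triangleleft$}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Parity Law for Redundancy Detection\\ under Large Generic Periodic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the redundancy detector of Ghadieh and Broucke behaves at large input amplitude when its gain and threshold are fixed. The setting is a stable linear plant of order $n$, noise-free data, an observer of order at least $\max\{n,3\}$, and a generic zero-mean periodic multisine with sufficiently many harmonics. Without parameter projection, the excitation levels of the non-redundant components alternately grow as the square of the amplitude and decay as its inverse square. The order estimate therefore settles at $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. With a projection of fixed, sufficiently large radius, it settles at zero. The alternation comes from a parity law for gradient estimators: for such inputs, whether high gain removes a modeling error depends only on the parity of the number of regressors and on whether all harmonics are odd.
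\end{abstract}

\section{Introduction}

Ghadieh and Broucke \cite{GB}, building on \cite{GB0}, identify the order of a linear plant with a bank of gradient estimators. Each estimator tries to predict one component of an adaptive observer \cite{K77} from the components that follow it, and the order is the number of residuals whose excitation exceeds a threshold. The threshold must lie below an unknown level, and \cite[Remark~1]{GB} suggests raising that level by enlarging the input. This works for a least squares residual, whose power is proportional to the square of the amplitude. In a gradient estimator, however, a larger input also raises the effective gain, and a fast estimator can follow a signal that no constant parameter explains. We ask which of these effects prevails, and hence what order the scheme reports for a large input.

Gradient estimators at high gain have mostly been studied through worst-case bounds under persistent excitation \cite{SM76,SB89,B00}. The sharp order of the worst decay rate, and of the worst $\mathcal{L}_2$ gain, is found in \cite{CMP21}. Such bounds do not say whether the residual of a given regression tends to zero. For the detector itself, \cite[Proposition~11]{GB} gives a lower bound that scales as $a^{-2}$ with the amplitude $a$, while the elementary upper bound scales as $a^{2}$. Exact answers are classical for regressors made of sine and cosine pairs, where the estimator acts as a time-invariant notch filter \cite{G77}. Observer states do not have this form. Our analysis uses the motion of a point dragged by a moving hyperplane, which is an instance of the sweeping process of \cite{M77} and whose linear part is the adiabatic transport of \cite{Kato}.

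We show that both extreme rates occur, at alternate components of the observer. This holds for every stable plant and a generic zero-mean periodic input, provided the observer has order $\nb\ge\max\{n,3\}$, the input has at least $(\nb+n)(\nb+n-2)$ harmonics, and the projection is inactive in steady state. For almost every plant, $\nb$ harmonics suffice if they are all odd or if the input has an offset. The main difficulty is that the regressor is not an arbitrary curve: it is produced by a fixed plant from one scalar input with a prescribed finite spectrum. We overcome this by steering the regressor past the origin, where each passage contributes a freely chosen reflection to the transport. The same argument yields a parity law for the classical adaptive observer with an undermodeled plant. We also compute the large amplitude limit of the detector when the projection radius is fixed.

\section{Background}

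We write $D=d/dt$, $\jmath=\sqrt{-1}$, $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes positive constants. The relation $X\asymp Y$ means that $X/Y$ stays between two positive constants for all large values of the gain or amplitude. A property is \emph{generic} if it holds on an open set whose complement has measure zero.

A bounded signal $w$ is \emph{persistently exciting} (PE) if $\int_t^{t+T_0}ww\T d\tau\succeq\beta_{pe}I$ for some $T_0,\beta_{pe}>0$ and all $t$. A \emph{multisine} is a finite sum of sinusoids, possibly with a constant. A vector of multisines is PE exactly when its components are linearly independent. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $w$ is PE and $g>0$, then $\dot c=-gww\T c$ is exponentially stable, with constants that depend only on $g$, $T_0$, $\beta_{pe}$, the dimension, and $\sup\|w\|$ \cite[Section~2.5]{SB89}.
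\item[(F2)] A nonzero real analytic function on a connected open set vanishes only on a set of measure zero.
\item[(F3)] Every isometry of $\RR^\ell$ is a product of at most $\ell+1$ reflections in affine hyperplanes \cite[Chapter~9]{Berger}. Hence every isometry of determinant $(-1)^\ell$ is a product of exactly $\ell$ reflections.
\end{enumerate}

\subsection{Periodic Multisines}

Let $\omega>0$, and let $K$ be a set of $N$ positive integers with greatest common divisor one. Let $\cT_K$ be the real span of $\cos k\omega t$ and $\sin k\omega t$, $k\in K$. An \emph{input class} $\cT$ is either $\cT_K$ or the class \emph{with offset} $\RR\oplus\cT_K$. The class is \emph{odd} if it has no offset and every $k\in K$ is odd. Define
\begin{equation*}
(T,\sg):=\begin{cases}(\pi/\omega,\,-1),&\text{if $\cT$ is odd},\\ (2\pi/\omega,\,+1),&\text{otherwise}.\end{cases}
\end{equation*}
Then $z(t+T)=\sg z(t)$ for all $z\in\cT$. We put $\langle x,x'\rangle=\frac1T\int_0^Txx'\,dt$ and denote the associated norm by $\|\cdot\|_T$.

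\begin{lemma}\label{lem:hermite}
There exists $\eta\in(0,T/2)$ such that every Hermite interpolation problem with nodes in $[-\eta,\eta]$ and at most $\dim\cT$ conditions has a solution in $\cT$. \tqed
\end{lemma}

\section{Problem Statement}

The plant is $H(s)=\beta(s)/\alpha(s)$, where $\alpha$ is monic of degree $n\ge1$ and $\deg\beta<n$. Its input is $au(t)$, with \emph{amplitude} $a>0$, and its output $y$ is measured without noise.

\begin{assumption}\label{as:plant}
The polynomials $\alpha,\beta$ are coprime and $\alpha$ is Hurwitz. The observer order satisfies $\nb\ge\max\{n,3\}$, and $p:=\nb-n$. The signal $u$ is a multisine with at least $\nb$ positive frequencies. \tqed
\end{assumption}

Let $f$ be monic and Hurwitz of degree $\nb$, and let $(sI-F)^{-1}G=(1,s,\ldots,s^{\nb-1})/f(s)$. The order estimator of \cite{GB} is
\begin{subequations}\label{eq:scheme}
\begin{align}
\dot{\xih}_1&=F\xih_1+Gy, & \dot{\xih}_2&=F\xih_2+Gau,\label{eq:obs}\\
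\rhat&=\xih_{1,i}-\hci\T\xih_{i+1:}, & \dot{\hat c}_i&=\Proj(\gamma_c\rhat\xih_{i+1:}),\\
\dot{\hat\sigma}_i&=-\veps\sigr+\veps\rhat^2, & \nh&=\rho_1+\cdots+\rho_{\nb},
\end{align}
\end{subequations}
where $1\le i\le\nb$ and $\xih_{i+1:}=(\xih_{1,i+1},\ldots,\xih_{1,\nb},\xih_2)\in\RR^{2\nb-i}$. On $[k\tau_d,(k+1)\tau_d)$ the gate $\rho_i$ equals $1$ if $\sigr(k\tau_d)>\stol$, and $0$ otherwise. The projection, taken from \cite[Appendix~E]{KKK}, is
\begin{equation*}
\Proj(\vartheta)=\vartheta-\kappa\,\frac{\hci\hci\T\vartheta}{\|\hci\|^2},\qquad \kappa=\frac{\|\hci\|^2-m_p^2}{\veps_p},
\end{equation*}
when $\|\hci\|\ge m_p$ and $\hci\T\vartheta>0$, and $\Proj(\vartheta)=\vartheta$ otherwise. The ball of radius $M:=(m_p^2+\veps_p)^{1/2}$ is invariant, and $\hci$ starts in it. We allow $m_p=\infty$, meaning no projection. The constants $\gamma_c,\veps,\veps_p,\tau_d,\stol>0$ are fixed.

Let $z$ be the multisine with $u=f(D)\alpha(D)z$. The map $z\mapsto u$ is a linear bijection of each input class. The signals $\xih_{1,i}/a$ and $\xih_{i+1:}/a$ converge exponentially, together with their derivatives, to
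\begin{equation}\label{eq:vw}
v_i=D^{i-1}\beta(D)z,\qquad
w_i=\big(D^{i}\beta(D),\ldots,D^{\nb-1}\beta(D),\ \alpha(D),\ldots,D^{\nb-1}\alpha(D)\big)z .
\end{equation}
The redundancy structure of \cite[Theorem~6]{GB} can be read from \eqref{eq:vw}. If $i\le p$, the identity $(s^{i-1}\alpha)\beta=(s^{i-1}\beta)\alpha$ and $\alpha(0)\neq0$ give a constant $c_i^0$ with $v_i=(c_i^0)\T w_i$. If $i>p$, a relation $s^{i-1}P\beta+Q\alpha=0$ with $\deg P\le\nb-i<n$ forces $\alpha\mid P$, so $P=Q=0$. The polynomials in \eqref{eq:vw} are then linearly independent. Their degrees are less than $\nb+n\le2\nb$, so $(v_i,w_i)$ is PE.

We write $\sigr\asymp a^k$ if both $\liminf_{t\to\infty}\sigr(t)$ and $\limsup_{t\to\infty}\sigr(t)$ are $\asymp a^k$, uniformly in the initial conditions.

\begin{problem}
Under Assumption~\ref{as:plant}, find the size of each $\sigr$ and the final value of $\nh$ in \eqref{eq:scheme} when $a$ is large. \tqed
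\end{problem}

\section{Regressor Holonomy}

Apart from transients and the projection, each estimator in \eqref{eq:scheme} has the form
\begin{equation}\label{eq:grad}
\dot c=g\,r\,w,\qquad r=v-c\T w,
\end{equation}
with $g=\gamma_ca^2$ and $\rhat=ar$. A large gain pulls $c$ toward the hyperplane $\cH_t:=\{c\mid c\T w(t)=v(t)\}$, and always along its normal. This suggests the following definition.

\begin{definition}
A \emph{cycle} is a smooth pair $v(t)\in\RR$, $w(t)\in\RR^q$, $q\ge2$, such that $(v,w)(t+T)=\sg(v,w)(t)$ and $w$ never vanishes. Its \emph{transport} is
\begin{equation}\label{eq:transport}
\dot c=\phi\,w,\qquad \phi=\frac{\dot v-c\T\dot w}{\|w\|^2},\qquad c(0)\in\cH_0,
\end{equation}
which keeps $c(t)$ in $\cH_t$. Its \emph{holonomy} is the map $\cA:c(0)\mapsto c(T)$ of $\cH_0$ to itself. We call $\cA$ \emph{nondegenerate} if the displacements $\cA c-c$, $c\in\cH_0$, span $w(0)^\perp$. \tqed
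\end{definition}

\begin{lemma}\label{lem:parity}
The holonomy is an isometry whose linear part has determinant $\sg$. If it is nondegenerate, then it has a fixed point if and only if $(-1)^q=-\sg$. \tqed
\end{lemma}

For instance, a typical rigid motion of a plane is a rotation and has a fixed point, while a typical rigid motion of three-space is a screw motion and has none. An expansion in $1/g$ transfers this distinction to \eqref{eq:grad}.

\begin{prop}\label{prop:gain}
Let $(v,w)$ be a PE cycle. For each $g>0$, \eqref{eq:grad} has a unique $T$-periodic solution $c_g$, with residual $r_g$.
\begin{enumerate}
\item[a)] If $\cA$ has a fixed point, then $\|r_g\|_T\asymp1/g$ and $\max_t\|c_g(t)\|=O(1)$ as $g\to\infty$.
\item[b)] If $\cA$ has no fixed point, then $\|r_g\|_T\asymp1$ and $\|c_g(t)\|\asymp g$, uniformly in $t$. \tqed
\end{enumerate}
\end{prop}

\begin{example}
Both cases occur for the notch filters of \cite{G77}. Let $T=2\pi$. If $w=(\cos t,\sin t)$ and $v=1$, then $c_g=g(\sin t,-\cos t)$ and $r_g=1$ for every $g$. If $w=(1,\cos t,\sin t)$ and $v=\cos2t$, then $r_g$ is a sinusoid of amplitude $(1+49g^2/36)^{-1/2}$. \tqed
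\end{example}

To use these statements we must know that the holonomy is nondegenerate. The components of \eqref{eq:vw} cannot be perturbed independently, so this is not automatic. The next theorem proves it for an arbitrary family of independent filters.

\begin{theorem}\label{thm:generic}
Let $q\ge3$, and let $L_0,\ldots,L_q$ be linearly independent real polynomials of degree less than $d$. Suppose $L_1,\ldots,L_q$ have no common root on the imaginary axis, and $N\ge(q-1)d$. Then for generic $z\in\cT_K$,
\begin{equation}\label{eq:L}
v=L_0(D)z,\qquad w=\big(L_1(D),\ldots,L_q(D)\big)z
\end{equation}
is a PE cycle with nondegenerate holonomy. Consequently, Proposition~\ref{prop:gain}(a) applies if $(-1)^q=-\sg$, and Proposition~\ref{prop:gain}(b) applies if $(-1)^q=\sg$. \tqed
\end{theorem}

The classical adaptive observer always has an even number of parameters. This has the following consequence when its order is too low.

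\begin{cor}\label{cor:under}
Let $\alpha,\beta$ be coprime with $\alpha$ Hurwitz, and consider \eqref{eq:obs} with $a=1$ and $2\le\nb<n$. Suppose $K$ contains an even integer and $N\ge2\nb(\nb+n+1)$. For generic $u\in\cT_K$, the steady state of $\dot{\hat\theta}=g\,r\,\xih$, $r=y-\hat\theta\T\xih$, satisfies $\|r\|_T\asymp1$ and $\|\hat\theta\|\asymp g$. If $u$ is appended to the regressor $\xih$, then $\|r\|_T\asymp1/g$ and $\hat\theta=O(1)$. For an odd class the two conclusions are exchanged. \tqed
\end{cor}

\section{Main Results}

We return to \eqref{eq:scheme} in three steps: (i) we find the excitation levels when the projection is inactive in steady state; (ii) we find them when its radius is fixed; (iii) we deduce the order estimate.

\subsection{The Parity Law}

\begin{assumption}\label{as:class}
The input class $\cT$ and the plant satisfy one of the following.
\begin{enumerate}
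\item[(I)] $\cT=\cT_K$ and $N\ge(\nb+n)(\nb+n-2)$.
\item[(II)] $\cT$ is odd or has an offset, $N\ge\nb$, and the coefficients of $(\alpha,\beta)$ lie outside a set of measure zero. This set is given by explicit determinants in Section~\ref{sec:pfmain}. \tqed
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:plant} and~\ref{as:class} hold. For generic $u\in\cT$, each $(v_i,w_i)$ with $i>p$ is a PE cycle with nondegenerate holonomy. For such $u$ there is a constant $C_u$ such that, if $C_ua^2\le m_p\le\infty$, then for $i>p$
\begin{equation*}
\sigr\asymp\begin{cases}a^{2},&\text{if }(-1)^i=\sg,\\ a^{-2},&\text{if }(-1)^i=-\sg,\end{cases}
\end{equation*}
while $\sigr(t)\to0$ for $i\le p$ and $a\ge1$. \tqed
\end{theorem}

Thus a large input reveals the components of even index and hides those of odd index, unless the class is odd, in which case it does the reverse.

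\subsection{Effect of the Projection}

At the indices that survive, $c_g$ has size $a^2$, so it eventually leaves any fixed ball. The next result describes that regime. It requires neither a periodic nor a generic input.

\begin{theorem}\label{thm:proj}
Suppose Assumption~\ref{as:plant} holds, $m_p<\infty$ is fixed, and $i>p$. Let $\Delta_i:=(|v_i|-M\|w_i\|)_+$. Then
\begin{equation}\label{eq:projlimit}
\limsup_{t\to\infty}\Big|\,|\rhat(t)|/a-\Delta_i(t)\Big|=O(a^{-2/3}).
\end{equation}
\begin{enumerate}
\item[a)] If $\Delta_i$ is not identically zero, then $\sigr\asymp a^2$.
\item[b)] If $\inf_t\big(M\|w_i(t)\|-|v_i(t)|\big)>0$, then $\sigr\asymp a^{-2}$. \tqed
\end{enumerate}
\end{theorem}

Redundancy asks for one parameter that explains $v_i$ at all times. In the limit \eqref{eq:projlimit}, the detector only asks whether at each time some parameter in the ball explains $v_i$.

\subsection{The Order Estimate}

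\begin{cor}\label{cor:order}
Suppose Assumptions~\ref{as:plant} and~\ref{as:class} hold, and let $u\in\cT$ be generic. For any fixed $\stol>0$ and all initial conditions, the following hold.
\begin{enumerate}
\item[a)] If $a$ is large enough and $m_p\ge C_ua^2$, then after a finite time
\begin{equation}\label{eq:pattern}
\rho_i=1\quad\Longleftrightarrow\quad i>p\ \text{ and }\ (-1)^i=\sg .
\end{equation}
Hence $\nh$ settles at $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$.
\item[b)] For each sufficiently large finite $m_p$, there is an amplitude beyond which $\nh$ settles at $0$. \tqed
\end{enumerate}
\end{cor}

Frequency sets of both types $\sg=\pm1$ are dense. It follows that both patterns also appear for inputs that are not periodic. Let $\cU$ be the set of inputs $\sum_{k=1}^N\mathrm{Re}(U_ke^{\jmath\omega_kt})$ with $0<\omega_1<\cdots<\omega_N$ and $U_k\neq0$, viewed as an open subset of $\RR^{3N}$.

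\begin{prop}\label{prop:baire}
Suppose Assumption~\ref{as:plant} holds, $m_p=\infty$, and $N\ge(\nb+n)(\nb+n-2)$. There is a dense $G_\delta$ set of inputs in $\cU$, all with rationally independent frequencies, with the following property. For each $\sg\in\{-1,+1\}$ there are arbitrarily large $a$ at which \eqref{eq:pattern} holds on infinitely many dwell intervals. \tqed
\end{prop}

\begin{remark}
These results are consistent with the theorems of \cite{GB}, which assume that $\stol$ lies below the smallest non-redundant level. They show that amplification alone does not secure this assumption, and that the order $a^{-2}$ in \cite[Proposition~11]{GB} is attained. A simple remedy is to keep $\gamma_ca^2$ constant while raising $a$. Then \eqref{eq:grad} is unchanged and its steady-state levels scale exactly as $a^2$.

We do not treat noise or thresholds that vary with $a$. We have not proved Theorem~\ref{thm:main} for zero-mean inputs of mixed parity with fewer harmonics than (I) requires. Proposition~\ref{prop:baire} concerns Baire category and makes no claim about almost every frequency vector. \tqed
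\end{remark}

\section{Example}

The example of \cite{GB} has $H(s)=0.6163/(s^2+0.14s+0.49)$, $\nb=4$, and $16$ frequencies equally spaced on $[0.2,5]$. These frequencies are $0.04\,(5+8k)$ for $k=0,\ldots,15$, so the class is odd and $\sg=-1$. For an odd class with $\nb=4$ and $n=2$, the proof of Theorem~\ref{thm:main} uses only the spaces $V_0$ and $V_n$, whose determinants never vanish. Hence (II) holds for this plant.

For generic amplitudes and phases on these $16$ lines, and without projection, we obtain $\hat\sigma_3\asymp a^2$ and $\hat\sigma_4\asymp a^{-2}$. Choose $\stol$ small enough that $\nh$ settles at the true order $2$ when $a=1$. With the same threshold, $\nh$ settles at $1$ for all large $a$. With a sufficiently large finite projection radius, it settles at $0$ for all large $a$. These are asymptotic statements. They do not concern the experiment reported in \cite{GB}, which uses one amplitude and a data-dependent threshold.

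\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hermite}}

List the nodes with multiplicity as $\tau_1,\ldots,\tau_k$. The Hermite data are equivalent to the divided differences $z[\tau_1],\ldots,z[\tau_1,\ldots,\tau_k]$. These functionals on $\cT$ depend continuously on the nodes, and they equal $z^{(l)}(0)/l!$, $0\le l<k$, when all nodes are zero. Since $\cT$ is the solution space of a linear differential equation of order $\dim\cT$, the latter functionals are independent. Independence persists for nodes near zero.

\subsection{Proof of Lemma~\ref{lem:parity}}

The difference $x$ of two solutions of \eqref{eq:transport} satisfies
\begin{equation}\label{eq:lin}
\dot x=\phi_xw,\qquad w\T x=0,\qquad \phi_x=-\dot w\T x/\|w\|^2 .
\end{equation}
Thus $\|x\|$ is constant and $\cA$ is an isometry. Let $R$ be its linear part. A transported orthonormal basis, completed by $w/\|w\|$, is a continuous orthonormal frame of $\RR^q$ and keeps its orientation. Since $w(T)=\sg w(0)$, we get $\det R=\sg$. The nonreal eigenvalues of $R$ come in pairs, so $\dim\Ker(I-R)$ is even exactly when $\sg=(-1)^{q-1}$.

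The displacements form a coset of $\Img(I-R)=\Ker(I-R)^\perp$, and $\cA$ has a fixed point exactly when this coset contains zero. If the coset spans $w(0)^\perp$, there are two possibilities. Either $\Ker(I-R)=0$ and there is a fixed point, or $\dim\Ker(I-R)=1$ and there is none. This proves the lemma.

We record two criteria for later use. Let $\cN\cong\Ker(I-R)$ be the space of $T$-periodic solutions of \eqref{eq:lin}, and let $\Phi:=\{\phi_x\mid x\in\cN\}$. For $x\in\cN$ and a solution $c$ of \eqref{eq:transport}, we have $D(x\T c)=\phi_xv$. Hence $x(0)\T(c(T)-c(0))=T\langle\phi_x,v\rangle$, and so
\begin{align}
\cA\text{ has a fixed point}&\iff v\perp\Phi,\label{eq:fix}\\
\cA\text{ is degenerate}&\iff\langle\phi_x,v\rangle=0\text{ for some nonzero }x\in\cN.\label{eq:deg}
\end{align}

\subsection{Proof of Proposition~\ref{prop:gain}}

Along $\dot c=-gww\T c$, the norm of $c$ is nonincreasing. If it is constant over a period, then $w\T c=0$ and $c$ is constant, so $c=0$ by PE. The period map is therefore a strict contraction. Consequently, for each smooth $\varphi$ with $\varphi(t+T)=\sg\varphi(t)$, equation \eqref{eq:grad} with $v$ replaced by $\varphi$ has a unique periodic solution $P_g\varphi$, with residual $S_g\varphi$. Both are linear in $\varphi$. Integrating $c\T\dot c=gr(\varphi-r)$ over a period gives the usual passivity bound
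\begin{equation}\label{eq:passive}
\|S_g\varphi\|_T\le\|\varphi\|_T .
\end{equation}

First let $\varphi=\phi_x\in\Phi$. Substitution in \eqref{eq:grad} shows that $P_g\varphi=gx$ and $S_g\varphi=\varphi$.

Next let $\varphi\perp\Phi$. By \eqref{eq:fix} for the cycle $(\varphi,w)$, there is a periodic $b$ with $b\T w=\varphi$ and $\dot b=\varphi_1w$. After adding an element of $\cN$ to $b$, we may assume $\varphi_1\perp\Phi$. Substitution gives
\begin{equation}\label{eq:expand}
P_g\varphi=b-g^{-1}P_g\varphi_1,\qquad S_g\varphi=g^{-1}(\varphi_1-S_g\varphi_1).
\end{equation}
By \eqref{eq:passive}, $\|S_g\varphi\|_T=O(1/g)$. The same bound applies to $\varphi_1$, so $gS_g\varphi\to\varphi_1$. For $c=P_g\varphi$, the integral $\int_0^T\|\dot c\|\,dt$ is now bounded in $g$, and so is $\|c\T w\|_T=\|\varphi-S_g\varphi\|_T$. Hence $\|c(0)\T w\|_T$ is bounded. By PE, $c(0)$ is bounded, and therefore so is $\max_t\|c(t)\|$.

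Finally, write $v=\phi_x+\varphi$ with $x\in\cN$ and $\varphi\perp\Phi$. In case (a), $v=\varphi$. Here $\varphi_1\neq0$, since otherwise $v=b\T w$ with $b$ constant, contrary to PE. In case (b), $\phi_x\neq0$, so $r_g\to\phi_x\ne0$ and $c_g=gx+O(1)$ with $\|x\|$ a positive constant.

\subsection{Proof of Theorem~\ref{thm:generic}}

We first reduce the claim to finding a single input.

\begin{lemma}\label{lem:one}
Let $\cT$ be an input class, let $q\ge3$, and let $L_0,\ldots,L_q$ be linearly independent of degree less than $d\le\dim\cT$. If \eqref{eq:L} is a cycle with nondegenerate holonomy for one $z\in\cT$, then it is a PE cycle with nondegenerate holonomy for generic $z\in\cT$. \tqed
\end{lemma}

\emph{Proof.} By Lemma~\ref{lem:hermite}, the subspace $\{z\mid w(0)=0\}$ has codimension $q$. The set $B$ of those $z$ for which $w$ has a zero is the union of the time shifts of this subspace. It is closed, and it is the smooth image of a manifold of dimension at most $\dim\cT-2$. So $B$ has measure zero, as does the union of all lines that join a given point outside $B$ to a point of $B$. Any two points of $\cT\setminus B$ can thus be joined by two segments that avoid $B$, and $\cT\setminus B$ is connected.

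On this set, \eqref{eq:transport} and the orthogonal projection $\Pi$ onto $\cH_0$ depend analytically on $z$. Form the matrix with columns $\cA\Pi c-\Pi c$, where $c$ runs over zero and the standard basis of $\RR^q$. Nondegeneracy means that this matrix has rank $q-1$. Now apply (F2) to the sum of the squares of its minors of that order. Lastly, $(v,w)$ is PE whenever all spectral lines of $z$ are present, because a nonzero polynomial of degree less than $d$ cannot vanish at $\dim\cT$ points. \hfill$\square$

\medskip
Put $\ell=q-1\ge2$. The hypothesis gives $\ell d\le N$ and $(\ell+1)d\le2N$. For nodes $0<t_1<\cdots<t_\ell<\eta$, let
\[
Y:=\{z\in\cT_K\mid w(t_1)=\cdots=w(t_\ell)=0\}.
\]
The proof has four steps. The first two produce a regressor with exactly these zeros in a period. The third shows that removing a zero inserts a reflection into the transport, and the fourth selects the reflections.

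\emph{Step 1: No other zero is forced.} We claim that, for nodes close enough to $0$, the map $Y\ni z\mapsto w(t)$ is nonzero for each $t\in[-\eta,T-\eta]$ other than a node. For $|t|\le\eta$ this map is onto $\RR^q$, by Lemma~\ref{lem:hermite} with $d$ conditions at each of $\ell+1$ nodes.

For the remaining $t$, write $L_l=\Gamma\tilde L_l$ for $1\le l\le q$, where $\Gamma$ is the greatest common divisor. The map $z\mapsto\tilde z=\Gamma(D)z$ is a bijection of $\cT_K$, and $w=\tilde L(D)\tilde z$. Let $Y_*$ be the space of $\tilde z$ with a zero of order at least $\ell d$ at $0$. Suppose that $w(t)=0$ for all $\tilde z\in Y_*$, where $t\in[\eta,T-\eta]$. Then each component of $w(t)$ is a linear combination of the functionals that define $Y_*$. That is, there are real polynomials $P_l$ of degree less than $\ell d$ with
\[
\tilde L_l(s)e^{st}=P_l(s)\qquad\text{at the $2N$ points } s=\pm\jmath k\omega,\ k\in K .
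\]
Each polynomial $P_l\tilde L_{l'}-P_{l'}\tilde L_l$ vanishes at these points and has degree less than $2N$, so it is zero. Since the $\tilde L_l$ have no common root, B\'ezout's identity gives a polynomial $E$ with $P_l=E\tilde L_l$ for all $l$. Then $\deg E<N$, and $E(s)=e^{st}$ at the $2N$ points. It follows that $E(s)E(-s)=1$ identically, so $E=\pm1$.

Thus $e^{\jmath k\omega t}$ has the same value $\pm1$ for all $k\in K$. Since $\gcd K=1$, $\omega t$ is a multiple of $\pi$. As $0<t<T$, we must have $\omega t=\pi$ and $T=2\pi/\omega$. But then $K$ contains integers of both parities, a contradiction.

Now consider the space of $\tilde z$ with a zero of order at least $d$ at each $t_j$. By the proof of Lemma~\ref{lem:hermite}, it converges to $Y_*$ as the nodes tend to $0$. By compactness of $[\eta,T-\eta]$, for small nodes $w(t)$ does not vanish identically on this space for any $t$ in that interval. The corresponding $z$ belong to $Y$, which proves the claim. Fix such nodes.

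\emph{Step 2: A regressor with $\ell$ simple zeros.} The map $Y\ni z\mapsto w(t)$ is analytic in $t$ and has rank $q$ for some $t$. It therefore has rank $q$ for all but finitely many $t$ in a period. The kernels at times of rank $q$ sweep out a set of dimension at most $\dim Y-q+1$, which has measure zero in $Y$. At the exceptional times other than the nodes, the kernels are proper subspaces by Step~1.

Moreover, neither $v(t_j)$ nor $\dot w(t_j)$ vanishes identically on $Y$. To see this, use Lemma~\ref{lem:hermite} to give $z$ a zero of order $d$ at the other nodes. At $t_j$, independence of $L_0,\ldots,L_q$ lets us arrange $(v,w)(t_j)=(1,0)$. Alternatively, a zero of $z$ of exact order $1+\max_{l\ge1}\deg L_l$ gives $w(t_j)=0\neq\dot w(t_j)$.

We conclude that some $z_0\in Y$ yields a pair $(v_0,w_0)$ such that $w_0$ vanishes in $[0,T]$ only at the nodes, $b_j:=\dot w_0(t_j)\neq0$, and $v_0(t_j)\neq0$.

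\emph{Step 3: Each zero gives a reflection.} Choose any nonzero vectors $e_j\perp b_j$. By Lemma~\ref{lem:hermite}, some $z_1\in\cT_K$ has regressor values $e_j$ at the nodes. Let $(v,w)$ come from $z_0+\delta z_1$, with $\delta>0$ small. Replacing $v$ by $\delta v$ conjugates the holonomy by a dilation and does not affect nondegeneracy. With $h=\delta v/\|w\|$ and $\nu=w/\|w\|$, the transport of $(\delta v,w)$ is
\begin{equation}\label{eq:hnu}
\dot c=(\dot h-c\T\dot\nu)\,\nu ,
\end{equation}
which we regard as an affine equation on all of $\RR^q$.

Near $t_j$, with $s=t-t_j$,
\[
w=sb_j+\delta e_j+O(s^2+\delta|s|),\qquad \dot w=b_j+O(|s|+\delta).
\]
Hence $\|w\|^2\ge(s^2+\delta^2)/C$ and $\|w\wedge\dot w\|\le C(s^2+\delta)$. In particular, $w$ has no zeros for small $\delta$. Since $\|\dot\nu\|=\|w\wedge\dot w\|/\|w\|^2$ and $|\dot h|\le C\delta/\|w\|^2$,
\begin{equation}\label{eq:var}
|\dot h|+\|\dot\nu\|\le C\Big(1+\frac{\delta}{s^2+\delta^2}\Big).
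\end{equation}
The integral of the right-hand side is bounded in $\delta$, so by Gronwall's inequality all flow maps of \eqref{eq:hnu} on $[0,T]$ are bounded in $\delta$. Fix a large $\Lambda$ and split $[0,T]$ into three kinds of intervals.
\begin{itemize}
\item On $\Lambda\delta\le|s|\le1/\Lambda$, the integral of \eqref{eq:var} is $O(1/\Lambda)$. The flow is within $O(1/\Lambda)$ of the identity.
\item At distance at least $1/\Lambda$ from the nodes, $(h,\nu)\to(0,w_0/\|w_0\|)$ in $C^1$ as $\delta\to0$. Between consecutive points of $0,t_1,\ldots,t_\ell,T$, this limit is smooth up to the endpoints, with $\nu=\pm b_j/\|b_j\|$ at $t_j$. Its transports are linear isometries $\Psi_0,\ldots,\Psi_\ell$ between the successive spaces $w_0(0)^\perp,b_1^\perp,\ldots,b_\ell^\perp,w_0(0)^\perp$. They do not depend on the $e_j$.
\item On $|s|\le\Lambda\delta$, put $s=\delta\tau$. Then $(v,w/\delta)\to(v_0(t_j),e_j+\tau b_j)$ in $C^1$ as functions of $\tau$. As $\tau$ runs through $\RR$, the limiting hyperplane starts at $b_j^\perp$ and makes a half turn about
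\[
\cM_j:=\{c\in b_j^\perp\mid e_j\T c=v_0(t_j)\}.
\]
A rigid rotation about $\cM_j$ moves each point of the hyperplane along the normal, so it is the transport. Its net effect is the reflection $\Theta_j$ of $b_j^\perp$ in $\cM_j$.
\end{itemize}
Letting $\delta\to0$ and then $\Lambda\to\infty$, we find that the period map of \eqref{eq:hnu} converges. On $w_0(0)^\perp$, which is the limit of $\cH_0$, the limit map is
\begin{equation}\label{eq:limit}
\Psi_\ell\Theta_\ell\Psi_{\ell-1}\cdots\Psi_1\Theta_1\Psi_0 .
\end{equation}

\emph{Step 4: Choice of the reflections.} Since $v_0(t_j)\neq0$, the choice of $e_j$ makes $\cM_j$ any hyperplane of $b_j^\perp$ that misses the origin. Moving the $\Psi_j$ to the left, we write \eqref{eq:limit} as a fixed isometry times $\ell$ reflections of $w_0(0)^\perp\cong\RR^\ell$. These range independently over a dense set of reflections. By (F3), the maps \eqref{eq:limit} are dense among the isometries of one determinant.

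Nondegeneracy is an open condition. It occurs for both determinants, as shown by $c\mapsto-c$ and $(c_1,\ldots,c_\ell)\mapsto(c_1+1,-c_2,\ldots,-c_\ell)$. So \eqref{eq:limit} is nondegenerate for some choice of the $e_j$, and then the holonomy of $z_0+\delta z_1$ is nondegenerate for small $\delta$. Lemmas~\ref{lem:one} and~\ref{lem:parity} complete the proof.

\subsection{Proof of Corollary~\ref{cor:under}}

With $u=f(D)\alpha(D)z$, the output corresponds to $L_0=f\beta$. The regressor corresponds to $s^l\beta$ and $s^l\alpha$, $0\le l<\nb$, and the input to $f\alpha$. A linear relation among these has the form $P\beta+Q\alpha=0$ with $\deg P\le\nb<n$, so it is trivial. One of the regressor polynomials is $\alpha$, which has no imaginary root. Apply Theorem~\ref{thm:generic} with $d=\nb+n+1$, first for $q=2\nb$ and then for $q=2\nb+1$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

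We begin by relating \eqref{eq:scheme} to its steady state.

\begin{lemma}\label{lem:track}
Let $c$ be a bounded solution of \eqref{eq:grad} for $(v_i,w_i)$ and $g=\gamma_ca^2$, with residual $r$ and $\sup_t\|c(t)\|\le m_p$. Then
\[
\sigr(t)-a^2\int_0^t\veps e^{-\veps(t-\tau)}r^2(\tau)\,d\tau\to0
\]
for all initial conditions. \tqed
\end{lemma}

\emph{Proof.} Let $e=\hci-c$ and $\tilde w=\xih_{i+1:}/a$. When the projection is active, $e\T\hci\ge0$. Hence $e\T\Proj(\vartheta)\le e\T\vartheta$ in all cases. Also, $\rhat/a=r-e\T\tilde w+O(e^{-\lambda t})$ and $\tilde w=w_i+O(e^{-\lambda t})$ for some $\lambda>0$. Therefore
\[
\tfrac12D\|e\|^2\le-g(e\T\tilde w)^2+Ce^{-\lambda t}\|e\| .
\]
So $e$ is bounded and $e\T\tilde w$ is square integrable. It follows that $\rhat^2-a^2r^2$ is square integrable, and its convolution with $e^{-\veps t}$ tends to zero. \hfill$\square$

\medskip
Fix $i>p$ and put $q=2\nb-i$ and $d=\nb+n$. Then $3\le q\le d-1$.

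\emph{Step 1: Nondegeneracy in case (I).} We have $(q-1)d\le N$, and $\alpha$ is among the polynomials of $w_i$. Theorem~\ref{thm:generic} applies.

\emph{Step 2: The exceptional plants in case (II).} By Lemma~\ref{lem:one} we need only one input, and we take one with a dominant line. If $\cT$ has an offset, let $z_0=1$ and $q_0=1$. If $\cT$ is odd, let $z_0=\cos k_0\omega t$ with $k_0=\max K$, and $q_0=2$. Let $K'$ consist of the $\lceil(q-q_0)/2\rceil$ smallest elements of $K$. This is possible, with $k_0\notin K'$ in the odd case, because $q\le2\nb-1$ and $N\ge\nb$. Let $z_1=\sum_{k\in K'}\cos k\omega t$, and let $\cT'$ be the span of all sinusoids at the harmonics in $K'$.

The signals $z_0,z_1$ together have $q$ or $q+1$ spectral points on the imaginary axis. Write this number as $\nb+j$, so that $0\le j\le n$. The polynomials of $w_i$ in the first case, and of $(v_i,w_i)$ in the second, are the listed generators of
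\[
V_j:=\spn\big(\{s^l\alpha\mid0\le l<\nb\}\cup\{s^l\beta\mid\nb-j\le l<\nb\}\big).
\]
Form the determinant of the values of these $\nb+j$ polynomials at the $\nb+j$ spectral points. The exceptional set in (II) consists of the plants for which this determinant vanishes for some $i>p$.

For $j=0$ the determinant never vanishes, since $\alpha$ has no imaginary root. The same is true for $j=n$, since $V_n$ is the space of all polynomials of degree less than $\nb+n$. For $0<j<n$, the determinant is a polynomial in the coefficients of $(\alpha,\beta)$. Evaluate it at $\alpha=(s+1)^n$, $\beta=(s+1)^{n-j}$. The generators are independent, by the argument after \eqref{eq:vw} applied to $1/(s+1)^j$. So $V_j$ is $(s+1)^{n-j}$ times the space of all polynomials of degree less than $\nb+j$, and the determinant is nonzero. The exceptional set therefore has measure zero.

\emph{Step 3: Nondegeneracy in case (II).} Take $z=z_0+\delta z_1$. Nondegeneracy is unchanged if we rotate $w_i$, or subtract a constant combination of its components from $v_i$. Since $\alpha$ and $s\alpha$ are among the polynomials of $w_i$, these operations bring the pair to the form
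\[
w=(b+\delta b_1,\ \delta\zeta),\qquad v=\delta\zeta_0 .
\]
Here $b(t)\in\RR^{q_0}$ is a nonzero constant or traces a nondegenerate ellipse about the origin. The signal $\zeta_0$ and the $q-q_0$ components of $\zeta$ lie in $\cT'$, and they come from independent polynomials that annihilate $z_0$. By Step~2, either the components of $\zeta$ or those of $(\zeta_0,\zeta)$ form a basis of $\cT'$.

Suppose the holonomy is degenerate along a sequence $\delta\to0$. Take $x$ as in \eqref{eq:deg}, and write $x=(\delta X,Z)$ and $\phi_x=\delta\psi$. Then \eqref{eq:lin} becomes
\begin{gather*}
\dot X=\psi\,(b+\delta b_1),\qquad \dot Z=\delta^2\psi\,\zeta,\qquad (b+\delta b_1)\T X+\zeta\T Z=0,\\
\psi=-\big((\dot b+\delta\dot b_1)\T X+\dot\zeta\T Z\big)/\|w\|^2 .
\end{gather*}
Periodicity of $Z$ and \eqref{eq:deg} give $\psi\perp\cT'$. The coefficients of this linear system are continuous at $\delta=0$. Normalize $\|(X,Z)(0)\|=1$ and pass to a subsequence. We obtain a nonzero $T$-periodic limit with $Z$ constant and
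\begin{equation}\label{eq:reduced}
\dot X=\psi b,\qquad b\T X=h:=-\zeta\T Z\in\cT',\qquad\psi\perp\cT' .
\end{equation}

We claim that $h=0$. With an offset, $\psi=\dot h/b^2\in\cT'$, so $\psi=0$ and $h=0$. For an odd class, let $\varrho=\|b\|$. Differentiating $h=b\T X$ twice and using $\ddot b=-k_0^2\omega^2b$ gives
\begin{equation}\label{eq:ellipse}
D(\varrho^3\psi)=\varrho\,(\ddot h+k_0^2\omega^2h).
\end{equation}
After a time shift, $\varrho^2$ is a positive multiple of $1-\theta\cos2k_0\omega t$ with $0\le\theta<1$. Write $\varrho=\sum_l\mu_le^{2\jmath lk_0\omega t}$ and $\varrho^{-3}=\sum_l\lambda_le^{2\jmath lk_0\omega t}$. These coefficients are real and even in $l$, and $\mu_0,\lambda_0>0$. Powers of the cosine have nonnegative Fourier coefficients, so the binomial series gives $\mu_l\le0\le\lambda_l$ for $l\neq0$.

The function $\varrho^3\psi$ changes sign after time $T$, so it has zero mean and is determined by \eqref{eq:ellipse}. The elements of $\pm K'$ are distinct modulo $2k_0$. Hence, for $k\in K'$, the coefficients of $e^{\jmath k\omega t}$ in $\psi$ and $h$ satisfy
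\[
\psi_k=\frac{\omega(k_0^2-k^2)}{\jmath}\left[\frac{\mu_0\lambda_0}{k}+\sum_{l\ge1}\frac{2k\,\mu_l\lambda_l}{k^2-4l^2k_0^2}\right]h_k .
\]
Since $k<k_0$, the first term in the bracket is positive and the others are nonnegative. As $\psi_k=0$, we get $h_k=0$, which proves the claim.

The components of $\zeta$ are independent, so $Z=0$. Also $b\T X=0$. With an offset this means $X=0$. For an odd class, \eqref{eq:reduced} shows that $X$ is a constant multiple of the unit normal to $b$. That normal changes sign after time $T$ while $X$ is periodic, so again $X=0$. This contradicts the normalization.

\emph{Step 4: The excitation levels.} Intersect the generic sets obtained for $i=p+1,\ldots,\nb$. By Proposition~\ref{prop:gain}, we can choose $C_u$ so that $\max_t\|c_g(t)\|\le C_ua^2$ for all these $i$ and all large $a$, and so that $\|c_i^0\|\le C_u$ for $i\le p$. Then Lemma~\ref{lem:track} applies. For $i\le p$ it gives $\sigr\to0$. For $i>p$, periodicity of $r_g^2$ gives
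\begin{equation}\label{eq:filter}
\veps Te^{-\veps T}\|r_g\|_T^2\le\int_0^\infty\veps e^{-\veps\tau}r_g^2(t-\tau)\,d\tau\le\frac{\veps T}{1-e^{-\veps T}}\|r_g\|_T^2 .
\end{equation}
So $\sigr\asymp a^2\|r_g\|_T^2$. Since $(-1)^q=(-1)^i$ and $g=\gamma_ca^2$, Lemma~\ref{lem:parity} and Proposition~\ref{prop:gain} give the result.

\subsection{Proof of Theorem~\ref{thm:proj}}

In this proof let $(v,w,r)=(\xih_{1,i},\xih_{i+1:},\rhat)/a$, including transients, and let $\Delta=(|v|-M\|w\|)_+$. Then $\Delta-\Delta_i\to0$. For large $t$ we have $|\dot v|+M\|\dot w\|\le C_0$ and $\|w\|\le C_0$, where $C_0$ does not depend on $a$ or the initial conditions. With $g=\gamma_ca^2$,
\[
\dot r=\dot v-\hci\T\dot w-g\chi r ,
\]
where $\chi=\|w\|^2$ if the projection is inactive and $\chi=\|w\|^2-\kappa(\hci\T w)^2/\|\hci\|^2$ if it is active. In the active case $r$ and $\hci\T w$ have the same sign, so $|\hci\T w|=|v|-|r|$. Also $\kappa/\|\hci\|^2\le(1-m_p^2/M^2)/\veps_p=1/M^2$. In both cases, for almost all large $t$,
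\begin{equation}\label{eq:chi}
D|r|\le C_0-g\chi|r|,\qquad \chi\ge\|w\|^2-(|v|-|r|)_+^2/M^2 .
\end{equation}

Let $e=|r|-\Delta$. From $\|\hci\|\le M$ we get $0\le e\le2M\|w\|$, and from the definition of $\Delta$ we get $|v|-|r|\le M\|w\|-e$. If $e\ge M\|w\|$, then $\chi\ge\|w\|^2\ge e^2/(4M^2)$. Otherwise $\chi\ge e(2M\|w\|-e)/M^2\ge e^2/M^2$. Since $|r|\ge e$ and $|\dot\Delta|\le C_0$,
\[
\dot e\le2C_0-\frac{g\,e^3}{4M^2}.
\]
Thus $\limsup e\le(8M^2C_0/g)^{1/3}$, which is \eqref{eq:projlimit}.

In case (a), $\Delta_i$ is almost periodic and nonzero, hence PE. The bounds $\Delta\le|r|\le|v|+M\|w\|$ then give $\sigr\asymp a^2$.

In case (b), \eqref{eq:chi} bounds $\chi$ below for large $t$ by a positive constant independent of $a$. So $\limsup|r|=O(1/g)$ and $\limsup\sigr=O(a^{-2})$. The matching lower bound is essentially \cite[Proposition~11]{GB}, and we include a short argument. Let $J=[t,t+T_0]$ be a PE window of $(v_i,w_i)$, with $t$ large. Since $\|\dot{\hat c}_i\|\le gC_0|r|$, for $\tau\in J$ we have
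\[
|v(\tau)-\hci(t)\T w(\tau)|\le|r(\tau)|+gC_0^2\int_J|r| .
\]
By PE, the square of the left-hand side has integral at least $\beta_{pe}/2$ over $J$. Hence $\int_Jr^2\ge\frac12\beta_{pe}(1+gC_0^2T_0)^{-2}$. Since $\sigr(t+T_0)\ge a^2\veps e^{-\veps T_0}\int_Jr^2-o(1)$, this gives $\liminf\sigr\ge a^{-2}/C$ for large $a$.

\subsection{Proof of Corollary~\ref{cor:order}}

In (a), Theorem~\ref{thm:main} shows that for large $a$ each $\sigr$ eventually stays on the side of $\stol$ required by \eqref{eq:pattern}. The gates follow within one dwell time. Among the $n$ consecutive integers $p+1,\ldots,\nb$, the number with a given parity is $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$.

In (b), take $m_p$ larger than $\|c_i^0\|$ for all $i\le p$, and larger than $\max_t|v_i|/\|w_i\|$ for all $i>p$. The latter is finite because $(v_i,w_i)$ is a cycle. Lemma~\ref{lem:track} closes the gates with $i\le p$, and Theorem~\ref{thm:proj}(b) closes the others for large $a$.

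\subsection{Proof of Proposition~\ref{prop:baire}}

Let $i>p$. The PE constants of $w_i$ can be chosen locally uniformly on $\cU$, because its Gramian over a window of fixed length depends continuously on the parameters and the phases range over a compact torus. By (F1), equation \eqref{eq:grad} has a unique solution that is bounded on $\RR$, given by variation of constants from $-\infty$. Let $r$ be its residual and put
\[
\Sigma_i(u,a):=a^2\int_0^\infty\veps e^{-\veps\tau}r^2(-\tau)\,d\tau .
\]
By dominated convergence, $\Sigma_i$ is continuous in $u\in\cU$. By Lemma~\ref{lem:track}, $\sigr(t)-\Sigma_i(u(\cdot+t),a)\to0$.

For $\sg=\pm1$ and a positive integer $A$, let $O_{\sg,A}$ be the set of $u$ for which some $a>A$ satisfies, for all $i>p$,
\begin{equation}\label{eq:open}
\sg(-1)^i\big(\Sigma_i(u,a)-\stol\big)>0 .
\end{equation}
This set is open. To see that it is dense, take $\omega$ small and approximate the frequencies by integer multiples of $\omega$. Choose the integers all odd if $\sg=-1$, and of both parities if $\sg=1$. Their greatest common divisor is odd, so dividing by it preserves their parities. The resulting class satisfies (I) and has sign $\sg$. By Theorem~\ref{thm:main} and \eqref{eq:filter}, its generic elements lie in $O_{\sg,A}$.

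Intersect all the sets $O_{\sg,A}$ with the set of inputs having rationally independent frequencies. By Baire's theorem the intersection is a dense $G_\delta$. Take $u$ in it and $a$ satisfying \eqref{eq:open}. Rotations of a torus are recurrent, so $u(\cdot+k\tau_d)\to u$ in $\cU$ along a sequence $k\to\infty$. Since the inequalities \eqref{eq:open} are strict, and $\sigr\to0$ for $i\le p$, the gates satisfy \eqref{eq:pattern} for all large $k$ in this sequence.

\end{document}
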